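# Mixing of Stochastic Rounding: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) trains a model while storing only quantized weights, so its iterates form a Markov chain on a grid. Li et al. proved that the mixing time of this chain diverges as the learning rate $\alpha$ vanishes, but gave no rate. We ask how far their result can be strengthened for smooth, strongly convex losses in $d$ variables with Gaussian gradient noise. The answer depends on the Lipschitz constant $L_2$ of the Hessian. For an explicit range of noise levels and learning rates, there is a threshold at $L_2\asymp d^{-1/3}$. Below it, SR mixes in $O(\log d)$ steps on every loss. Above it, we construct losses that need $\exp(\Omega(\min\{L_2^6d^2,L_2^2d,d\}))$ steps. For quadratic losses at the same noise levels, the mixing time is $O(\alpha^{-1}\log d)$ however small $\alpha$ is.

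## 1 Introduction

Training with quantized weights is attractive when memory is scarce. BinaryConnect (BC) [3] gives up much of this saving, because it accumulates updates in a full-precision buffer. Stochastic rounding [2] needs no buffer: it rounds each update to the grid at random and without bias.

Li et al. [1] analyze these methods in two ways. For convex losses they bound the error of the averaged iterate. One of their bounds for BC involves the Lipschitz constant $L_2$ of the Hessian, and it singles out losses that look quadratic on the scale of the grid spacing $\Delta$. For general losses they treat SR as a Markov chain, and their Theorem 6 shows that its mixing time tends to infinity as $\alpha\to0$.

That theorem leaves open how much of the slowdown is caused by rounding. Unquantized SGD also slows down with $\alpha$, but on a strongly convex loss it mixes in a number of steps logarithmic in the dimension. One might expect SR to do the same once $L_2\Delta$ is small compared with the curvature. In high dimension this is not enough.

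**Contributions.** We determine how close to quadratic the loss must be.

- SR mixes in $O(\alpha^{-1}\log d)$ steps on every strongly convex quadratic, provided the noise exceeds a level that does not depend on $d$ (Theorem 1).
- In a range of learning rates, the same bound holds for every loss with $L_2\lesssim d^{-1/3}$ (Theorem 2).
- The exponent $1/3$ cannot be improved. If $L_2=d^{-\gamma}$ with $\gamma<1/3$, the mixing time can be exponential in a power of $d$, for any condition number greater than one (Theorem 3).

## 2 Background and Related Work

Most analyses of SR bound its optimization error [1, 4, 5, 7]. For low-precision Langevin dynamics, Zhang et al. [6] bound the Wasserstein distance to a continuous target. These bounds contain a rounding term that persists, so they do not say when the chain approaches its own stationary distribution.

The closest work is by Kim and Park [8], who study noiseless SR on quadratics over a bounded grid. They prove logarithmic hitting times of the minimizer under conditions such as diagonal dominance, and hitting times $e^{\Omega(d)}$ for a random eigenbasis. This is an obstacle for mixing proofs. On a quadratic, the difference of two noisy runs with shared randomness is itself a noiseless run, so the natural coupling cannot be expected to meet quickly. Shin and Park [9] also show that SR can be expansive on smooth convex losses, with effects of order $d^{1/4}$. Our upper bounds make no assumption on the eigenbasis. To our knowledge, they and the threshold in $L_2$ are new.

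Our upper bounds follow the gradient-estimate strategy of Bakry and Émery [10], which has been adapted to reversible jump processes [11]. We do not assume reversibility. Controlling a function minus its linear part by second differences is familiar from second-order concentration [12]. Our lower bound combines the Curie–Weiss bottleneck [13] with the geometry behind the failure of dimension-free concentration for non-convex Lipschitz functions on the cube [14].

## 3 Stochastic Rounding as a Markov Chain

**Losses.** Fix $0<\mu\le L$ and put $\kappa=L/\mu$. Let $\mathcal F(d,L_2)$ be the class of twice differentiable $F:\mathbb R^d\to\mathbb R$ with
$$\mu I\preceq\nabla^2F\preceq LI,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le L_2\|x-y\|.$$
Norms are Euclidean or operator norms unless stated otherwise. The minimizer of $F$ is $w^\star$.

**Stochastic Rounding (SR).** Let $Q(x)=\Delta\lfloor x/\Delta+U\rfloor$, where $U$ is uniform on $[0,1)^d$. The iterates lie in $\Delta\mathbb Z^d$ and satisfy
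$$w^{t+1}=Q\big(w^t-\alpha\nabla F(w^t)+\alpha\sigma Z^t\big),\qquad Z^t\sim N(0,I),\tag{1}$$
with fresh randomness at each step. Throughout we assume
$$\sigma\ge L\Delta,\qquad s:=\alpha\sigma/\Delta\le\tfrac12.\tag{2}$$
Thus one step of noise is smaller than the grid spacing, as in Section 5 of [1].

**Mixing time.** Let $P$ be the transition operator and put $R^2=d\Delta\sigma/\mu$. The chain has a unique stationary distribution $\pi$, and $\mathbb E_\pi\|w-w^\star\|^2\le2R^2$ (Appendix A). Since the grid is unbounded, we restrict the starting point. The mixing time $M$ is the least $t$ such that $\|P^t(x,\cdot)-\pi\|_{\rm TV}\le1/4$ for every grid point $x$ with $\|x-w^\star\|\le R$.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. The constant $C_0$ is absolute and sufficiently large. In lemmas and proofs we take $\Delta=1$. This replaces $\sigma$ by $\sigma/\Delta$ and $L_2$ by $L_2\Delta$, and leaves $\mu,L,\alpha$ unchanged.

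We index the $2d$ grid directions by $i=(j,b)$ with $b=\pm1$, and write $e_i=b\,\mathbf e_j$. For a bounded function $\varphi$ on the grid, set
$$D_i\varphi(x)=\varphi(x+e_i)-\varphi(x),\qquad \Gamma\varphi=\sum_i(D_i\varphi)^2.$$
For $z\in\mathbb R^d$, let $K_z$ be the law of $Q(z+sZ)$, and let $K\varphi(z)$ be the mean of $\varphi$ under $K_z$. Then $P\varphi(x)=K\varphi(x-\alpha\nabla F(x))$. Finally, put $\mathcal N(\varphi)=\sup_z\big(K\Gamma\varphi(z)\big)^{1/2}$.

## 4 Mixing Analysis

We show that the discrete gradient of $P^t\varphi$ decays geometrically. All proofs are in the Appendices.

### 4.1 Nearly Quadratic Losses

The basic estimate describes one step on a quadratic with Hessian $H$. The vector $\zeta$ is needed only in Section 4.2.

**Lemma 1.** *Assume $\sigma\ge C_0\kappa L$. Let $\mu I\preceq H\preceq LI$, $J=I-\alpha H$ and $u=K\varphi$. For all $z,\zeta\in\mathbb R^d$,*
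$$\sum_{i=(j,b)}\big(u(z+Je_i)-u(z)+\zeta_j\big)^2\le\big(1-\tfrac34\alpha\mu\big)^2K\Gamma\varphi(z)+\frac Cs\|\zeta\|^2.$$

Rounding creates errors that depend on the fluctuations of $D_i\varphi$. Averaging over the noise removes these same fluctuations, and the gain outweighs the errors in every dimension.

**Theorem 1.** *Assume $\sigma\ge C_0\kappa L\Delta$, and let $F\in\mathcal F(d,L_2)$ with $L_2\Delta\sqrt{2d}\le\mu$. For all grid points $x,y$ and all $t\ge1$,*
$$\|P^t(x,\cdot)-P^t(y,\cdot)\|_{\rm TV}\le\sqrt{2d}\,\frac{\|x-y\|}{\Delta}\Big(1-\frac{\alpha\mu}4\Big)^{t-1}.\tag{3}$$
*Consequently,*
$$M\le\frac{C}{\alpha\mu}\log\frac{2d\sigma}{\mu\Delta}.\tag{4}$$

**Corollary 1.** *If $F$ is quadratic and $\sigma\ge C_0\kappa L\Delta$, then (4) holds for every $\alpha\le\Delta/(2\sigma)$.*

For these problems, the divergence in Theorem 6 of [1] is no faster than $1/\alpha$.

### 4.2 Reaching the Cube Root

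Theorem 1 pays an error of order $L_2$ in each grid direction, which explains its factor $\sqrt d$. We can do better because the drift is a gradient. Replace the derivative of $F$ in a direction $v$ by the difference quotient
$$\frac{F(x+\tau v)-F(x-\tau v)}{2\tau}.$$
In grid units, this changes its value by $O(L_2\tau^2)$. In exchange, the quotient has third derivatives of size $L_2/\tau$, which cost $L_2\sqrt d/\tau$ over all directions. The two errors balance at $\tau=d^{1/6}$.

**Theorem 2.** *Assume $\alpha\sigma^2\ge C_0\kappa L\Delta^2$. There is a constant $c(s)>0$, depending only on $s$, such that (3) and (4) hold for every $F\in\mathcal F(d,L_2)$ with*
$$L_2\Delta\,d^{1/3}\le c(s)\,\mu.$$

Together with (2), the assumption allows the learning rates
$$C_0\kappa L\Delta^2/\sigma^2\le\alpha\le\Delta/(2\sigma).\tag{5}$$
This interval does not depend on $d$. It is nonempty when $\sigma\ge2C_0\kappa L\Delta$.

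## 5 What About Larger $L_2$?

We now show that the exponent in Theorem 2 is optimal. Beyond it, a strongly convex loss can present two separate wells to SR.

### 5.1 Toy Problem

Take $\Delta=1$, and let $m(w)$ be the mean of the entries of $w$. For a small $a>0$, consider the vector field
$$\lambda\big(w-a\operatorname{sign}(m(w))\mathbf 1\big),\qquad |m(w)|\ge a/2.\tag{6}$$
It vanishes at both $a\mathbf 1$ and $-a\mathbf 1$, so it is not the gradient of a strongly convex function.

However, SR evaluates gradients only on the grid. Integer vectors satisfy $\|n\|^2\ge\|n\|_1$, so grid points in the two regions are at least $\sqrt{ad}$ apart. The offsets in (6) differ by only $2\lambda a\sqrt d$, which is much smaller. This leaves room for a strongly convex loss with gradient (6) on the grid. To cross between the regions, SR needs a collective fluctuation of its weights.

### 5.2 A Matching Lower Bound

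To reach the threshold, we realize (6) by a loss whose Hessian varies very slowly.

**Theorem 3.** *Let $\mu<L$, and define*
$$\varepsilon=1-\frac\mu L,\qquad \ell=\min\Big\{\frac{L_2\Delta}{L},\varepsilon\Big\},\qquad \mathcal E=\frac{L\Delta}{\sigma}\min\{\ell^6d^2,\ \varepsilon^2\ell^2d\}.$$
*If $\mathcal E\ge C$, there is an infinitely differentiable $F\in\mathcal F(d,L_2)$ such that, for every $\alpha$ allowed by (2),*
$$M\ge\frac{c}{\alpha L}\,e^{c\mathcal E}.$$

**Corollary 2.** *Fix $\mu<L$ and $\sigma,\Delta,\alpha$ satisfying (5). Let $M_d$ be the supremum of $M$ over $\mathcal F(d,d^{-\gamma})$. As $d\to\infty$,*
$$M_d=O(\log d)\quad\text{if }\gamma>\tfrac13,\qquad\quad \log M_d=\Omega\big(d^{\min\{2-6\gamma,\,1-2\gamma\}}\big)\quad\text{if }0\le\gamma<\tfrac13.$$

The transition is narrow. Mixing is logarithmic when $L_2d^{1/3}$ is a small constant, and it can be superpolynomial once $L_2d^{1/3}/(\log d)^{1/6}\to\infty$.

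### 5.3 A Cost of Big Batch Training

Li et al. propose large batches to make SR more greedy. A batch of size $B$ divides $\sigma$ by $\sqrt B$. The loss in Theorem 3 does not depend on $\sigma$, so the exponent in its lower bound grows like $\sqrt B$ for as long as (2) holds. Larger batches therefore have a cost in exploration even on convex problems. This concerns the distribution of the iterates and does not conflict with the accuracy bounds of [1], since both wells lie within the accuracy floor.

## 6 Conclusion

For learning rates in (5), strong convexity guarantees rapid mixing of SR when $L_2$ is below order $d^{-1/3}$, and this exponent is optimal. Our results assume additive Gaussian noise and an unbounded grid. For learning rates below (5), at the noise levels of Theorem 1, we locate the threshold only between $d^{-1/2}$ and $d^{-1/3}$. We have not optimized $c(s)$, and we do not know whether the growth rate $\mathcal E$ above the threshold is optimal.

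---

# Appendices

Here $\Delta=1$, so $\sigma\ge L$, $s=\alpha\sigma\le1/2$ and $\alpha L\le1/2$.

## A Properties of the Rounding Kernel

**Stationary distribution.** Put $g=\nabla F(w)$ and $B=\langle g,w-w^\star\rangle$. Then $B\ge\mu\|w-w^\star\|^2$ and $\|g\|^2\le LB$, so $\|g\|_1\le(B+dL)/2$. The variance of rounding a number is at most its distance to any integer. Hence the next iterate $w'$ satisfies
$$\begin{aligned}\mathbb E\|w'-w^\star\|^2&\le\|w-w^\star\|^2-2\alpha B+\alpha^2LB+ds^2+\alpha\|g\|_1+ds\\&\le(1-\alpha\mu)\|w-w^\star\|^2+2ds.\end{aligned}$$
All transition probabilities are positive. Foster's criterion gives a unique $\pi$, and the display gives $\mathbb E_\pi\|w-w^\star\|^2\le2R^2$.

**Gradient of $K\varphi$.** Let $\bar\varphi(x)=\mathbb E\varphi(Q(x))$ be the multilinear interpolation, so that $K\varphi(z)=\mathbb E\bar\varphi(z+sZ)$. Inside a cell, $\partial_j\bar\varphi(x)$ is the expected difference of $\varphi$ along the cell edge at $Q(x)$ in direction $j$. Thus $\|\nabla\bar\varphi(x)\|^2\le\mathbb E\Gamma\varphi(Q(x))$, and
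$$\|\nabla K\varphi(z)\|^2\le\mathbb E\|\nabla\bar\varphi(z+sZ)\|^2\le\mathcal N(\varphi)^2.\tag{7}$$

**Lemma 2.** *In one dimension, let $Y\sim K_z$ have mass function $k$, and put $\omega(y)=\min\{k(y),k(y+1)\}$.*

*(a) The function $k$ is unimodal, $\max_y\omega(y)\ge s/14$, and every square-integrable $\phi$ satisfies*
$$\operatorname{Var}\phi(Y)\le16\sum_y\omega(y)\big(\phi(y+1)-\phi(y)\big)^2.$$

*(b) For $|t|\le1$, the density of $K_{z+st}$ with respect to $K_z$ is $1+tA+t^2B_t$. Here $A$ and $B_t$ are centered, $A$ does not depend on $t$, and $\mathbb EA^2,\ \mathbb EB_t^2\le Cs$.*

*Proof.* (a) Write $Y=\lfloor z+T\rfloor$ with $T=sZ+U$. The density of $T$ is log-concave and symmetric about $1/2$, so $k$ is unimodal.

Put $\theta=y+1-z$. If $\theta\ge1/2$, then $k(y)\ge k(y+1)$, and log-concavity of the tail gives
$$\frac{\Pr(T\ge\theta+1)}{\Pr(T\ge\theta)}\le2\Pr(T\ge\tfrac32)\le2\Pr(Z\ge1)\le\tfrac12.$$
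The case $\theta\le1/2$ is symmetric. Therefore
$$\min\{\Pr(Y\le y),\Pr(Y>y)\}\le2\omega(y).\tag{8}$$
For the $y$ with $\theta\in[0,1)$, the left side is at least $\Pr(T\ge1)\ge s\Pr(Z\ge1)\ge s/7$.

For the variance bound we use Cheeger's argument. Shift $\phi$ so that it vanishes at a median. Telescoping from that median, then using (8) and Cauchy–Schwarz, gives
$$\mathbb E\phi^2\le2\sum_y\omega(y)|\phi(y+1)^2-\phi(y)^2|\le4\,(\mathbb E\phi^2)^{1/2}\Big(\sum_y\omega(y)(\phi(y+1)-\phi(y))^2\Big)^{1/2}.$$

(b) Let $f(Z)$ be centered, and let $E$ be the event $Y\ne\lfloor z+U\rfloor$. Given $U$, the event $E^c$ says that $Z$ lies in an interval of length $1/s$ containing zero. Its probability is thus at least $1/3$. Also $\Pr(E\mid Z)\le s|Z|$.

Use Jensen's inequality on $E$, and the identity $\mathbb E[f1_{E^c}\mid U]=-\mathbb E[f1_E\mid U]$ on $E^c$. This gives
$$\mathbb E\big[\mathbb E(f\mid Y)^2\big]\le\mathbb E\big[\mathbb E(f\mid U,Y)^2\big]\le4\,\mathbb E[f^21_E]\le4s\,\mathbb E[|Z|f^2].$$
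The density in question is $\mathbb E(e^{tZ-t^2/2}\mid Y)$. Apply the bound to $f=Z$ and to $f=t^{-2}(e^{tZ-t^2/2}-1-tZ)$. Both have $\mathbb E[|Z|f^2]\le C$. ∎

**Lemma 3.** *Let $Y\sim K_z$ in $d$ dimensions. Define $g,h\in\mathbb R^d$ by $\mathbb ED_i\varphi(Y)=bg_j+h_j$, and put $V=\sum_i\operatorname{Var}D_i\varphi(Y)$. Then*
$$\|h\|^2\le7V/s,\qquad \operatorname{Var}\big(\varphi(Y)-\langle g,Y\rangle\big)\le24V.$$

*Proof.* Let $\varphi_j(y)=\mathbb E[\varphi(Y)\mid Y_j=y]$ and $q_j(y)=\varphi_j(y+1)-\varphi_j(y)$. Given $Y_j$, the two differences in coordinate $j$ have conditional means $q_j(Y_j)$ and $-q_j(Y_j-1)$. Their contribution $V_j$ to $V$ therefore satisfies
$$\begin{aligned}V_j&\ge\sum_y\omega_j(y)\big[(q_j(y)-g_j-h_j)^2+(q_j(y)-g_j+h_j)^2\big]\\&=2\sum_y\omega_j(y)\big[(q_j(y)-g_j)^2+h_j^2\big].\end{aligned}$$
Lemma 2(a) gives $h_j^2\le7V_j/s$ and $\operatorname{Var}(\varphi_j(Y_j)-g_jY_j)\le8V_j$.

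The remainder $\varphi(Y)-\sum_j\varphi_j(Y_j)$ is uncorrelated with every function of one coordinate. Its forward difference in coordinate $j$ is $D_{(j,1)}\varphi-\mathbb E[D_{(j,1)}\varphi\mid Y_j]$, which has second moment at most $V_j$. By the Efron–Stein inequality and Lemma 2(a), its variance is at most $16V$. ∎

## B Proof of Lemma 1

Use the notation of Lemma 3, and put $\hat\varphi(y)=\varphi(y)-\langle g,y\rangle$. Note that
$$K\Gamma\varphi(z)=2\|g\|^2+2\|h\|^2+V.$$
Let $\rho_i$ be the density of $K_{z-\alpha He_i}$ with respect to $K_z$. Then $u(z+Je_i)=\mathbb E[\rho_i\,\varphi(Y+e_i)]$. Rounding is unbiased, so $\mathbb E[(\rho_i-1)Y]=-\alpha He_i$. It follows that
$$u(z+Je_i)-u(z)=b(Jg)_j+h_j+r_i,\qquad r_i=\operatorname{Cov}(\rho_i,\ D_i\varphi+\hat\varphi).\tag{9}$$

Fix $b$, and let $\Sigma$ be the covariance matrix of the $d$ variables $\rho_{(j,b)}$. Put $T=-bH/\sigma$, so that $\|T\|\le L/\sigma\le1$. By Lemma 2(b),
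$$\rho_{(j,b)}=\prod_k(1+\chi_{jk}),\qquad \chi_{jk}=T_{jk}A_k+T_{jk}^2B_{jk},$$
where $A_k$ and $B_{jk}$ are centered functions of $Y_k$ with second moments at most $Cs$.

Let $\Sigma_k$ be the covariance matrix of $(\chi_{jk})_j$, and put $S=\sum_k\Sigma_k$. The operator norm is submultiplicative for the entrywise product $\circ$. Hence every unit vector $x$ satisfies
$$x^\top Sx\le Cs\sum_k\Big[\Big(\sum_jx_jT_{jk}\Big)^2+\Big(\sum_j|x_j|T_{jk}^2\Big)^2\Big]\le Cs\big(\|T\|^2+\|T\circ T\|^2\big)\le\frac{C\alpha L^2}{\sigma}.$$
By independence, $\Sigma$ has entries $\prod_k(1+(\Sigma_k)_{jj'})-1$. The Schur product theorem gives $\Sigma\preceq\sum_{n\ge1}S^{\circ n}/n!$. Thus $\|\Sigma\|\le e^{\|S\|}-1\le C\alpha L^2/\sigma$.

We have $\operatorname{Cov}(\rho_i,D_i\varphi)^2\le\|\Sigma\|\operatorname{Var}D_i\varphi$ and $\sum_j\operatorname{Cov}(\rho_{(j,b)},\hat\varphi)^2\le\|\Sigma\|\operatorname{Var}\hat\varphi$. With Lemma 3, these give
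$$\sum_ir_i^2\le\eta V,\qquad \eta=C\alpha L^2/\sigma\le\alpha\mu/8,$$
when $C_0$ is large.

Lemma 3 also gives $2\|h+\zeta\|^2\le2\|h\|^2+V/4+C\|\zeta\|^2/s$. Apply the triangle inequality to (9), and use $(x+\sqrt{\eta V})^2\le(1+4\eta)(x^2+V/4)$. The sum in Lemma 1 is then at most
$$(1+4\eta)\Big[2(1-\alpha\mu)^2\|g\|^2+2\|h\|^2+\tfrac12V+\tfrac Cs\|\zeta\|^2\Big].$$
Next, $2\alpha\mu(2\|h\|^2+V)\le30(\mu/\sigma)V\le V/2$, so
$$2\|h\|^2+\tfrac12V\le(1-\alpha\mu)^2(2\|h\|^2+V).$$
The lemma follows from $(1+4\eta)(1-\alpha\mu)^2\le(1-\frac34\alpha\mu)^2$. ∎

## C Proof of Theorem 1

Fix a grid point $x$, and put $z=x-\alpha\nabla F(x)$ and $J=I-\alpha\nabla^2F(x)$. The gradient step from $x+e_i$ ends within $\alpha L_2/2$ of $z+Je_i$. Lemma 1 with $\zeta=0$ and (7) give
$$\sqrt{\Gamma P\varphi(x)}\le\big(1-\tfrac34\alpha\mu+\tfrac12\alpha L_2\sqrt{2d}\big)\mathcal N(\varphi)\le\big(1-\tfrac14\alpha\mu\big)\mathcal N(\varphi).$$
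If $\varphi$ is an indicator, then $\mathcal N(\varphi)\le\sqrt{2d}$. Hence $\mathcal N(P^{t-1}\varphi)\le\sqrt{2d}\,(1-\alpha\mu/4)^{t-1}$. The gradient step is nonexpansive, so by (7) this number is a Lipschitz constant for $P^t\varphi$. This proves (3).

Average (3) over $y\sim\pi$. Since $\mathbb E_\pi\|x-y\|\le3R$ whenever $\|x-w^\star\|\le R$, we obtain (4). ∎

## D Proof of Theorem 2

Put $\tau=d^{1/6}$ and $\delta=L_2d^{1/3}$. We repeatedly use
$$L_2\tau^2=L_2\sqrt d/\tau=\delta,\qquad L_2\le L_2\tau\le\delta,\qquad L_2^2\sqrt d\le L_2^2\tau\sqrt d=\delta^2.\tag{10}$$
The hypothesis implies $\sigma\ge C_0\kappa L$ and $\alpha L\le s^2$. Constants $C_s$ depend only on $s$. By choosing $c(s)$ small, we can make $C_s\delta/\mu$, and hence $C_s\alpha\delta$, as small as needed. The *size* of a family $(r_i)$ means $(\sum_i\|r_i\|^2)^{1/2}$.

**Step 1: A seminorm that allows a small rough part.** We use two standard facts, with Hilbert–Schmidt norms on tensors.

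First, if $\Phi(z)=\mathbb Ef(z+sZ)$ for a bounded, possibly vector-valued $f$, then $\Phi$ is entire. Parseval's identity for Hermite polynomials gives
$$\|\nabla^n\Phi(z)\|_{\rm HS}\le\sqrt{n!}\,s^{-n}\big(\mathbb E\|f(z+sZ)\|^2\big)^{1/2}.\tag{11}$$
Second, for a tensor $\mathsf T$, a matrix $B$ and $n\ge1$, the family $\mathsf T[(Be_i)^{\otimes n}]$ has size at most $\sqrt2\,\|B\|^n\|\mathsf T\|_{\rm HS}$.

Let $u_1=K\varphi_1$ and $u_2=K\varphi_2$. Apply (11) to $\nabla\bar\varphi_1$, using (7), and to $\bar\varphi_2$. For $n\ge1$ this gives
$$\|\nabla^nu_1\|_{\rm HS}\le\sqrt{(n-1)!}\,s^{1-n}\mathcal N(\varphi_1),\qquad \|\nabla^nu_2\|_{\rm HS}\le\sqrt{n!}\,s^{-n}\|\varphi_2\|_\infty.$$
Let $H,J$ be as in Lemma 1. Summing Taylor series shows that, for $k=0,1,2$, the families
$$\nabla^ku_m(z+Je_i)-\nabla^ku_m(z)\tag{12}$$
have size at most $C_s\mathcal N(\varphi_1)$ for $m=1$, and at most $C_s\|\varphi_2\|_\infty$ for $m=2$. With this constant, fix $\Lambda=2\max\{C_s,1/s\}$ and define
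$$[\varphi]=\inf\{\mathcal N(\varphi_1)+\Lambda\|\varphi_2\|_\infty:\ \varphi=\varphi_1+\varphi_2\}.$$

We will show that $[P\varphi]\le(1-\alpha\mu/4)[\varphi]$. Since $\|\nabla K\varphi\|\le[\varphi]\le\mathcal N(\varphi)$, the theorem then follows as in Appendix C.

By homogeneity, suppose $\mathcal N(\varphi_1)+\Lambda\|\varphi_2\|_\infty\le1$, and put $u=u_1+u_2$. Then $\|\nabla u\|\le1$, and $\nabla^2u$ and $\nabla^3u$ have Hilbert–Schmidt norms at most $C_s$.

We need one estimate with explicit dependence on $s$:
$$A_i:=\|\nabla u(z+Je_i)-\nabla u(z)\|\quad\text{has size at most }C/\sqrt s.\tag{13}$$
The contribution of $u_2$ has size at most $1/2$. For $u_1$, write the difference as
$$\big[\nabla u_1(z-\alpha He_i)-\nabla u_1(z)\big]+\nabla\Phi_i(z-\alpha He_i),\qquad \Phi_i=KD_i\varphi_1.$$
The bracket has size at most $C$, by its Taylor series and $\|\alpha H\|\le s^2$.

For the other term, put $\gamma_i^2=K[(D_i\varphi_1)^2](z)$, so that $\sum_i\gamma_i^2\le1$. By Lemma 2(b), the coordinates of the score $\nabla_z\log K_z$ are independent and centered, with variance at most $C/s$. Bessel's inequality gives $\|\nabla\Phi_i(z)\|\le C\gamma_i/\sqrt s$. By (11), the remaining Taylor terms add at most $\gamma_i\sum_{n\ge1}s^{n-1}\sqrt{(n+1)!}/n!\le C\gamma_i$. This proves (13).

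**Step 2: Removing the rough part of $P\varphi$.** For $\|v\|\le1$, let
$$\psi(x,v)=\frac{F(x+\tau v)-F(x-\tau v)}{2\tau}.$$
The assumptions on $F$ give
$$\|\nabla_v\psi-\nabla F(x)\|\le\delta/2,\qquad \|\nabla_v^2\psi\|\le\delta,\qquad \|\nabla_x\psi\|\le L.$$
They also show that $\nabla_x^2\psi$ is $(L_2/\tau)$-Lipschitz in $x$.

For each grid point $x$, the map $v\mapsto\nabla u(x-\alpha\nabla_v\psi(x,v))$ sends the unit ball to itself, with Lipschitz constant $C_s\alpha\delta\le1/2$. Let $v=v(x)$ be its fixed point, and define
$$p=\alpha\nabla_v\psi(x,v),\qquad z=x-p,\qquad \varphi_0(x)=u(z)+\langle v,p\rangle-\alpha\psi(x,v).$$
Thus $v=\nabla u(z)$. We have $|u(z)-P\varphi(x)|\le\alpha\delta/2$. Since $\psi(x,0)=0$, Taylor's theorem gives $|\langle v,p\rangle-\alpha\psi(x,v)|\le\alpha\delta/2$. Therefore
$$\|P\varphi-\varphi_0\|_\infty\le\alpha\delta.\tag{14}$$

**Step 3: Differences of $\varphi_0$.** Fix $x$, and put
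$$H=\tfrac12\big[\nabla^2F(x+\tau v)+\nabla^2F(x-\tau v)\big],\qquad G(x)=\nabla_x\psi(x,v),\qquad \beta_j(x)=\partial_{x_j}^2\psi(x,v).$$
The derivatives in $x$ are taken with $v$ held fixed. We have $\mu I\preceq H\preceq LI$ and $\|G-Hv\|\le L_2\tau\le\delta$. Put $J=I-\alpha H$.

Let $v_i,p_i,z_i$ be the quantities of Step 2 at $x+e_i$, and write $z_i=z+Je_i+\epsilon_i$. Equivalently, $p_i-p=\alpha He_i-\epsilon_i$. Changing the two arguments of $\nabla_v\psi$ in turn, and using $v_i=\nabla u(z_i)$, gives
$$\|\epsilon_i\|\le\alpha L_2+\alpha\delta\|v_i-v\|,\qquad \|v_i-v\|\le A_i+C_s\|\epsilon_i\|.$$
Since $C_s\alpha\delta\le1/2$, it follows that
$$\|\epsilon_i\|\le2\alpha(L_2+\delta A_i),\qquad \|v_i-v\|\le2A_i+C_s\alpha L_2.\tag{15}$$
By (10), (13) and $A_i\le2$, we have:

- $\|\epsilon_i\|\le6\alpha\delta$ for each $i$;
- the family $\|\epsilon_i\|^2$ has size at most $C_s\alpha^2\delta^2$;
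- the family $\|v_i-v\|^2$ has size at most $C_s$.

Now use the Taylor expansions
$$\begin{aligned}
\langle v_i,p_i\rangle-\alpha\psi(x+e_i,v_i)&=\langle v,p_i\rangle-\alpha\psi(x+e_i,v)+O(\alpha\delta\|v_i-v\|^2),\\
u(z_i)-\langle v,\epsilon_i\rangle&=u(z+Je_i)+O(A_i\|\epsilon_i\|+C_s\|\epsilon_i\|^2),\\
\psi(x+e_i,v)-\psi(x,v)&=\langle G,e_i\rangle+\tfrac12\beta_j+O(L_2/\tau).
\end{aligned}$$
The first has no term linear in $v_i-v$, because $p_i=\alpha\nabla_v\psi(x+e_i,v_i)$. Combining them gives
$$D_i\varphi_0(x)=u(z+Je_i)-u(z)-\tfrac\alpha2\beta_j+r_i.\tag{16}$$
Here $r_i$ consists of $\alpha\langle Hv-G,e_i\rangle$ and the three remainders, the last multiplied by $\alpha$. By (10) and the bounds just listed, $(r_i)$ has size at most $C_s\alpha\delta$.

**Step 4: The term $\beta$.** We claim that, for every $z_0\in\mathbb R^d$ and $X\sim K_{z_0}$,
$$\mathbb E\|\beta(X)\|^2\le CL^2/s.\tag{17}$$
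On the unit ball, the gradient of $\partial_{x_j}\psi(x+e_i,\cdot)$ is within $3L_2\tau$ of $H\mathbf e_j$. Expanding $\partial_{x_j}\psi$ in each argument therefore gives
$$b\beta_j(x)=G_j(x+e_i)-G_j(x)-\langle H\mathbf e_j,v_i-v\rangle+O\big(L_2/\tau+L_2\tau\|v_i-v\|\big).\tag{18}$$
By (10) and (15), the remainder has size at most $C_s\delta\le L$.Integrating $\nabla^2u$ from $z+Je_i$ to $z_i$ gives
$$|\langle H\mathbf e_j,v_i-v\rangle|\le LA_i+\|\epsilon_i\|\Big(\|\nabla^2u(z)H\mathbf e_j\|+L\|\nabla^2u(z+Je_i)-\nabla^2u(z)\|\Big)+C_sL\|\epsilon_i\|^2.$$
The family in parentheses has size at most $C_sL$, by the Hilbert–Schmidt bound on $\nabla^2u$ and by (12). The whole right side thus has size at most $CL/\sqrt s+C_s\alpha\delta L\le CL/\sqrt s$.

In (18), choose $b$ as a function of $X_j$. Away from a fixed mode of its law, step toward that mode. At the mode, step to the more likely neighbor. By Lemma 2(a), the new value has at least $s/14$ times the probability of the old one. Each value has at most two preimages. Hence
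$$\mathbb EG_j(X+b\mathbf e_j)^2\le\frac{28}s\,\mathbb EG_j(X)^2.$$
Square (18), take expectations and sum over $j$. Since $\|G\|\le L$, this proves (17).

**Step 5: Contraction.** In (16), apply Lemma 1 to $u_1$ with $\zeta=-\alpha\beta/2$, and apply (12) to $u_2$. Minkowski's inequality under $K_{z_0}$ and (17) give
$$\mathcal N(\varphi_0)\le\sqrt{(1-\tfrac34\alpha\mu)^2\nu^2+\theta}+\frac{1-\nu}2+C_s\alpha\delta,$$
where $\nu=\mathcal N(\varphi_1)\in[0,1]$ and $\theta=C\alpha^2L^2/s^2=CL^2/\sigma^2$. The constant in $\theta$ is absolute, so the hypothesis gives $\theta\le\alpha\mu/100$ for large $C_0$.

The sum of the first two terms is convex in $\nu$. At both $\nu=0$ and $\nu=1$ it is at most $1-\alpha\mu/2$. With (14), we conclude that
$$[P\varphi]\le1-\tfrac12\alpha\mu+(C_s+\Lambda)\alpha\delta\le1-\tfrac14\alpha\mu.\qquad∎$$

## E Proof of Theorem 3

**Step 1: The loss.** Fix a smooth odd function $S$ equal to $1$ on $[1/2,\infty)$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Put $p(x)=\sin(2\pi x)/(2\pi)$ and $q(x)=\sin^2(\pi x)$. For $N\ge1$ and $0<a\le N^{-2}$, define
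$$X_1=\frac1{Nad}\sum_kp(w_k),\qquad X_2=\frac1{ad}\sum_k\big(w_k-p(w_k)\big),\qquad X_3=\frac{N^2}d\sum_kq(w_k),$$
$$\phi(w)=Na^2d\,\sin(X_1)S(X_2)\chi(X_3),\qquad F(w)=\lambda\big(\tfrac12\|w\|^2-\phi(w)\big),\qquad \lambda=\frac{L+\mu}2.$$
The function $F$ is even. On the grid, $X_1=X_3=0$, $X_2=m(w)/a$ and $\nabla X_1=\mathbf 1/(Nad)$. Hence
$$\nabla F(w)=\lambda\big(w-aS(m(w)/a)\mathbf 1\big),\qquad w\in\mathbb Z^d.\tag{19}$$

On the support of $\phi$ we have $\sum_kq(w_k)\le d/N^2$. Also $1-p'=2q$ and $(q')^2\le4\pi^2q$. With $a\le N^{-2}$, these facts give $\|\nabla X_r\|\le C/(Na\sqrt d)$ on the support, for $r=1,2,3$. The second and third derivatives of each $X_r$ are diagonal tensors with operator norm at most $C/(ad)$. The chain rule now yields an absolute constant $C_1\ge1$ with
$$\|\nabla^2\phi\|\le C\Big(\frac1N+Na\Big)\le\frac{C_1}N,\qquad \|\nabla^3\phi\|\le C_1\max\Big\{\frac1{N^2a\sqrt d},\ \frac1{\sqrt d},\ Na\Big\}.$$

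Choose
$$\ell_0=\frac{\ell}{2C_1},\qquad N=\max\Big\{\frac{2C_1}\varepsilon,\ \frac1{\ell_0^2\sqrt d}\Big\},\qquad a=\frac{\ell_0}N.$$
Since $\ell^6d^2\ge\mathcal E\ge C$, we may assume $\ell_0\sqrt d\ge1$. Then $N\ell_0\le1$, so $a\le N^{-2}$. Each term in the maximum bounding $\nabla^3\phi$ is at most $\ell_0$.

It follows that $\lambda\|\nabla^2\phi\|\le(L-\mu)/2$ and $\lambda\|\nabla^3\phi\|\le L_2$. Thus $F\in\mathcal F(d,L_2)$ and $w^\star=0$. Put $\nu=\sigma/\lambda\ge1$. Since $a=\min\{\varepsilon\ell_0/(2C_1),\ \ell_0^3\sqrt d\}$,
$$a^2d/\nu\ge c\,\mathcal E.\tag{20}$$

**Step 2: One coordinate.** Start SR at $\mathbf 1$, which is allowed because $d\le R^2$. Run a second chain $y^t$ from the same point and with the same randomness, on the loss $\frac\lambda2\|y-a\mathbf 1\|^2$. By (19), the chains agree until $m(y^t)<a/2$. The coordinates of $y^t$ are independent.

Put $\eta=\alpha\lambda\le1/2$, so that $s=\eta\nu$. One coordinate $z=y_k-a$ evolves as
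$$z'=(1-\eta)z+\xi,\qquad \xi=sZ+r.$$
Given $z$ and $Z$, the rounding error $r$ is centered, satisfies $|r|\le1$, and has variance at most $\eta|z|+s|Z|$. For $|\theta|\le1$, it follows that
$$\mathbb E[e^{\theta\xi}\mid z]\le e^{\theta^2\eta|z|}\,\mathbb Ee^{\theta sZ+\theta^2s|Z|}\le\exp\big(C\theta^2\eta(|z|+\nu)\big).$$

Let $\theta_0=c_0/\sqrt\nu$ and $W=\cosh(\theta_0z)$. We have $\cosh((1-\eta)\theta_0z)\le W^{1-\eta}$ and $\theta_0|z|\le1+\log W$. For a small absolute constant $c_0$, these give
$$\mathbb E[W'\mid z]\le W^{1-\eta/2}e^{\eta/2}.$$
By Jensen's inequality and induction, $\mathbb EW^t\le e$ for all $t$.

Also $\mathbb Ez^t=(1-\eta)^t(1-a)\ge0$. Using $e^{-x}\le1-x+x^2e^{|x|}/2$, we obtain
$$\mathbb Ee^{-\theta z^t}\le\exp(C\theta^2\nu),\qquad 0\le\theta\le\theta_0/2.\tag{21}$$

**Step 3: Escape time.** Put $\Sigma_t=\sum_k(y_k^t-a)$ and $n=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. On a time window $[T-n,T]$, the process $(1-\eta)^{T-t}\Sigma_t$ is a martingale, and $(1-\eta)^{T-t}\ge1/2$.

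If $m(y^t)<a/2$ somewhere in the window, this martingale falls below $-ad/4$. By Doob's inequality, independence and (21), this has probability at most
$$\exp\big(-\theta ad/4+C\theta^2\nu d\big).$$
Take $\theta$ to be a small constant times $a/\nu$. By (20), the probability is at most $e^{-c\mathcal E}$.

A union bound over $\lfloor e^{c\mathcal E}/8\rfloor$ windows shows that, with probability at least $7/8$,
$$m(w^t)\ge a/2\qquad\text{for all }t\le\frac{c}{\alpha L}e^{c\mathcal E}.$$
Since $F$ is even and $\pi$ is unique, $\pi$ is symmetric. Hence $\pi\{m(w)>0\}\le1/2$. The total variation distance from $\pi$ is therefore at least $3/8$ throughout this period, which proves the theorem. ∎
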